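# Spurious local minimizers in the optimal control of a hyperbolically relaxed tumor growth model with nonconstant proliferation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colli, Rocca and Sprekels studied a control problem for a Cahn–Hilliard tumor growth model with hyperbolic relaxation of the chemical potential. For a constant proliferation function $P$, they proved that the adjoint states converge to their unrelaxed counterparts as the relaxation parameter $\alpha$ tends to zero. We show that this theorem cannot be extended to any smooth nonconstant $P$. Consider a quadratic cost with positive weights, no drug, a sufficiently narrow control box, and Baire-generic initial data and targets near a suitable homogeneous equilibrium. Then the unrelaxed problem is strongly convex, while the number of local minimizers of the relaxed problem grows faster than every power of $1/\alpha$. The strong limits of these minimizers form a set of infinite Hausdorff dimension, and at most one of them satisfies the unrelaxed first-order optimality condition. The proof rests on a two-term expansion of the reduced cost near nonresonant controls.

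## 1. Introduction

Let $\Omega\subset\mathbb R^3$ be a bounded, connected, open set with smooth boundary $\Gamma$. Fix $T>0$, and put $Q:=\Omega\times(0,T)$ and $\Sigma:=\Gamma\times(0,T)$. For $\alpha\ge0$, we are concerned with the following problem.

**(CP$_\alpha$)** Minimize
$$
\mathcal J(\varphi,u):=\frac{b_1}2\int_Q|\varphi-\widehat\varphi_Q|^2+\frac{b_2}2\int_\Omega|\varphi(T)-\widehat\varphi_\Omega|^2+\frac{b_3}2\int_Q|u|^2+\kappa\int_Q|u| \tag{1.1}
$$
subject to the state system
$$\alpha\partial_{tt}\mu+\partial_t\varphi-\Delta\mu=P(\varphi)(\sigma+\chi(1-\varphi)-\mu)-h(\varphi)z\quad\text{in }Q,\tag{1.2}$$
$$\tau\partial_t\varphi-\Delta\varphi+F'(\varphi)=\mu+\chi\sigma\quad\text{in }Q,\tag{1.3}$$
$$\partial_t\sigma-\Delta\sigma=-\chi\Delta\varphi-P(\varphi)(\sigma+\chi(1-\varphi)-\mu)+u\quad\text{in }Q,\tag{1.4}$$
$$\partial_{\bf n}\mu=\partial_{\bf n}\varphi=\partial_{\bf n}\sigma=0\quad\text{on }\Sigma,\tag{1.5}$$
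$$\mu(0)=\mu^0,\quad\partial_t\mu(0)=\mu^1,\quad\varphi(0)=\varphi^0,\quad\sigma(0)=\sigma^0,\tag{1.6}$$
and to the constraint $u\in\mathcal U_{\rm ad}:=\{v\in L^\infty(Q):\underline u\le v\le\overline u\text{ a.e. in }Q\}$. If $\alpha=0$, the two initial conditions for $\mu$ are dropped.

The system is a variant of the model in [9]. The unknowns $\varphi,\mu,\sigma$ are the tumor phase field, the chemical potential and the nutrient concentration. The function $F$ is a double-well potential, for instance the quartic or the logarithmic one, and $P$ is the proliferation function. The drug dose $z$ is prescribed, and the nutrient supply $u$ is the control.

Colli, Rocca and Sprekels [6] analyzed the limit $\alpha\searrow0$ when $P$ is a positive constant. They proved that, whenever admissible controls converge weakly star, the associated adjoint states converge to the unrelaxed adjoint state [6, Thm. 4.2 and Rem. 4.3]. They then used this to pass to the limit in the first-order optimality conditions. Since proliferation depends on the tumor fraction in most applications, one would like to remove the restriction on $P$.

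Let us review the related literature. For fixed $\alpha>0$, well-posedness and optimality conditions are known for variable $P$ [4, 5], whereas the asymptotic results in [4] concern constant $P$. For the viscous Cahn–Hilliard system without proliferation, the limit of the states and of the control problem was treated in [7, 8]. Convergence of optimal controls for the Cattaneo relaxation of the heat equation was shown in [2]. All of these asymptotic results are positive.

It is also well known that a perturbation of the form $\varepsilon\sin(x/\varepsilon)$ can create many local minima that the limit functional does not see. Such *wiggly energies* were studied in [1, 11], and cycle skipping in seismic inversion [16] is a related effect. No wiggles are built into (1.1)–(1.6). We will see that the state system generates them: $\mu$ carries fast waves whose frequencies depend on the control through $P(\varphi)$. To analyze these waves, we use the filtering idea of Schochet [12], with nonresonance conditions of the kind used by Bornemann [3]. Our argument for the generic simplicity of eigenvalues is the von Neumann–Wigner codimension count, as developed in [14, 15].

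The aim of this paper is to show that the constancy of $P$ is necessary for the convergence of the adjoint states, and to measure the failure otherwise. Let $J_\alpha$ be the reduced cost. For smooth nonlinearities we prove the following.

1. If $u^*$ is a nonresonant control, then, as $\alpha\to0$ and $u\to u^*$,
$$J_\alpha(u)=J_0(u)+\sqrt\alpha\sum_{k\ge1}\beta_k\sin\frac{\Theta_k(u)}{\sqrt\alpha}+o(\sqrt\alpha),$$
with explicit amplitudes $\beta_k$ and phases $\Theta_k$ (Corollary 3.2).
2. Suppose in addition that $u^*$ is a strict local minimizer of $J_0$, that the phases are independent in the sense of condition (T) below, and that $N$ amplitudes are nonzero. Then (CP$_\alpha$) has at least $c_*\alpha^{-N/2}$ local minimizers for small $\alpha$ (Theorem 4.2). The sparsity term is allowed here.
3. Let $\kappa=0$ and $b_1,b_2>0$. Near any nondegenerate interior minimizer along whose state $P'$ does not vanish, these hypotheses hold for generic data and all $N$. There are then strong limits of local minimizers that violate the unrelaxed optimality condition (Theorem 5.2). For $z=0$ and a narrow control box, this occurs for every nonconstant $P$, with $J_0$ strongly convex on $\mathcal U_{\rm ad}$ (Corollary 5.3).

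These results concern local minimizers and adjoint states. We do not claim that global minimizers fail to converge.

Section 2 contains the assumptions and the necessary facts on the state system. The expansion is derived in Section 3, and the local minimizers are constructed in Section 4. Section 5 treats genericity and the optimality conditions. Throughout, $C$ denotes constants that are independent of $\alpha$ and may change from line to line.

## 2. General setting and the state system

We put $H:=L^2(\Omega)$, $V:=H^1(\Omega)$ and $W:=\{v\in H^2(\Omega):\partial_{\bf n}v=0\}$. The norm and inner product of $H$ are $\|\cdot\|$ and $(\cdot,\cdot)$. The norms of $L^p(\Omega)$ and $L^2(Q)$ are $\|\cdot\|_p$ and $\|\cdot\|_Q$. Local minimality always refers to $\|\cdot\|_Q$. We also need the spaces
$$
\begin{aligned}
X&:=C([0,T];W)\cap H^1(0,T;V),\\
Y&:=\{\varphi\in H^1(0,T;V)\cap L^2(0,T;W):\Delta\varphi\in L^2(0,T;V)\}\subset C([0,T];W),\\
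Z&:=H^1(0,T;H)\cap L^2(0,T;W)\subset C([0,T];V).
\end{aligned}
$$
The embeddings $Y\subset C(\overline Q)$ and $Z\subset C([0,T];L^4(\Omega))$ are compact [13, Sect. 8, Cor. 4].

The following assumptions are always in force.

**(A1)** $\tau,\chi,b_3>0$ and $b_1,b_2,\kappa\ge0$. The thresholds $\underline u\le\overline u$ belong to $L^\infty(Q)$.

**(A2)** $F=F_1+F_2$, where $F_2\in C^3(\mathbb R)$ has a Lipschitz derivative, and $F_1:\mathbb R\to[0,\infty]$ is convex and lower semicontinuous with $F_1(0)=0$. On a possibly unbounded interval $I=(r_-,r_+)\ni0$, the function $F_1$ is of class $C^3$, and $F_1'(r)\to\pm\infty$ as $r\to r_\pm$.

**(A3)** $P,h\in C^2(\mathbb R)$ are nonnegative and bounded, and $P,P',h,h'$ are Lipschitz. Moreover, $z\in H^1(0,T;H)\cap L^2(0,T;V)\cap L^\infty(Q)$.

**(A4)** $F,P,h$ are of class $C^\infty$ on $I$.

**(A5)** The data $d:=(\mu^0,\mu^1,\varphi^0,\sigma^0,\widehat\varphi_Q,\widehat\varphi_\Omega)$ belong to $\mathbb D:=W\times V\times W\times W\times L^2(Q)\times V$, and $\varphi^0(\overline\Omega)\subset I$.

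For $\alpha>0$ we use the following result.

**Theorem 2.1** ([4, Thm. 2.2], [5, Thm. 2.2]). *For $\alpha>0$ and $u\in L^2(Q)$, the system (1.2)–(1.6), with (1.2) understood in $V^*$, has a unique solution such that*
$$
\begin{aligned}
&\mu_\alpha\in H^2(0,T;V^*)\cap W^{1,\infty}(0,T;H)\cap L^\infty(0,T;V),\qquad\sigma_\alpha\in Z,\\
&\varphi_\alpha\in W^{1,\infty}(0,T;H)\cap H^1(0,T;V)\cap L^\infty(0,T;W)\cap C(\overline Q),
\end{aligned}
$$
*with $\varphi_\alpha\in I$ a.e. and $F_1'(\varphi_\alpha)\in L^\infty(0,T;H)$. For fixed $\alpha$, the corresponding norms are bounded on bounded sets of controls.*

By compactness, the maximal monotonicity of $\partial F_1$, and uniqueness, weak convergence of controls implies uniform convergence of $\varphi_\alpha(u)$. Hence $J_\alpha(u):=\mathcal J(\varphi_\alpha(u),u)$ attains its minimum on every nonempty weakly closed subset of $\mathcal U_{\rm ad}$.

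Now let $\alpha=0$. For $g\in H$, let $\mathcal A[g]:=-\Delta+\tau^{-1}+g$ with domain $W$. Eliminating $\partial_t\varphi$ from (1.2) by means of (1.3), we obtain
$$
\mathcal A[P(\varphi)]\mu=P(\varphi)(\sigma+\chi(1-\varphi))-h(\varphi)z-\tau^{-1}(\Delta\varphi-F'(\varphi)+\chi\sigma).\tag{2.1}
$$
A solution $(\mu_0,\varphi_0,\sigma_0)\in X\times Y\times Z$ with $\varphi_0(\overline Q)\subset I$ is called *regular*. By (2.1), $\mu_0(0)$ does not depend on $u$. We write
$$\Pi:=P(\varphi_0),\qquad R:=\sigma_0+\chi(1-\varphi_0)-\mu_0,\qquad J_0(u):=\mathcal J(\varphi_0(u),u).$$

**Lemma 2.2.** *Regular solutions are unique. The set of $(u,\varphi^0,\sigma^0)\in L^2(Q)\times W\times W$ for which one exists is open. On this set, the solution is a $C^\infty$ function with values in $X\times(Y\cap C^1([0,T];H))\times Z$.*

*Its derivative in the direction $(v,\psi^0,\rho^0)$ is the unique solution $(\nu,\psi,\rho)\in X\times Y\times Z$ of*
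$$\partial_t\psi-\Delta\nu=\Pi(\rho-\chi\psi-\nu)+(P'(\varphi_0)R-h'(\varphi_0)z)\psi,\tag{2.2}$$
$$\tau\partial_t\psi-\Delta\psi+F''(\varphi_0)\psi=\nu+\chi\rho,\tag{2.3}$$
$$\partial_t\rho-\Delta\rho=-\chi\Delta\psi-\Pi(\rho-\chi\psi-\nu)-P'(\varphi_0)R\psi+v,\tag{2.4}$$
*with $\psi(0)=\psi^0$ and $\rho(0)=\rho^0$. On a small closed ball around any control with a regular state, the map $u\mapsto\varphi_0\in C(\overline Q)$ is Lipschitz and weak-to-strong continuous.*

*Proof.* The space $C([0,T];W)\cap H^1(0,T;H)$ is a Banach algebra on which smooth functions act smoothly by composition. Thus the right-hand side of (2.1) is a smooth function of $(\varphi,\sigma)\in Y\times Z$, $\varphi(\overline Q)\subset I$, with values in $C([0,T];H)\cap H^1(0,T;V^*)$. Since $P\ge0$, the operator $\mathcal A[P(\varphi)]$ maps $X$ isomorphically onto this space. Hence (2.1) determines $\mu\in X$ as a smooth function of $(\varphi,\sigma)$.

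Insert this function in (1.3)–(1.4). The principal part
$$(\varphi,\sigma)\mapsto\bigl(\tau\partial_t\varphi-\Delta\varphi,\ \partial_t\sigma-\Delta\sigma+\chi\Delta\varphi,\ \varphi(0),\ \sigma(0)\bigr)$$
is triangular. By maximal regularity, it is an isomorphism from $Y\times Z$ onto $L^2(0,T;V)\times L^2(Q)\times W\times V$. The other terms act pointwise in time and are locally Lipschitz from $W\times V$ into $V\times H$. Gronwall's lemma therefore gives uniqueness, and Picard iteration shows that the linearization is again an isomorphism. The implicit function theorem applies, and (1.3) gives the assertion in $C^1([0,T];H)$.

On a small ball, the states are bounded and $\varphi_0$ takes its values in a fixed compact subset of $I$. Weak-to-strong continuity then follows from the compact embeddings and uniqueness. ∎

When $\psi^0=\rho^0=0$, we write $\psi_v$ for $\psi$.

Let $\lambda_1[g]\le\lambda_2[g]\le\dots$ be the eigenvalues of $\mathcal A[g]$. By the min-max principle,
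$$|\lambda_k[g]-\lambda_k[\tilde g]|\le\|g-\tilde g\|_\infty.\tag{2.5}$$
A simple eigenvalue and its normalized real eigenfunction $e_k\in W$ depend locally analytically on $g\in H$, and $D\lambda_k[g]\tilde g=\int_\Omega\tilde g\,e_k^2$. The spectral projection of an isolated group of eigenvalues is analytic as well [10, Ch. VII]. We define the *frequencies* and *phases*
$$\omega_k(t;u):=\lambda_k[P(\varphi_0(u)(t))]^{1/2}\ge\tau^{-1/2},\qquad\Theta_k(u):=\int_0^T\omega_k(t;u)\,dt.$$
By (2.5), each $\Theta_k$ is Lipschitz and weakly continuous on the ball from Lemma 2.2.

**Definition 2.3.** A control $u^*$ with regular state $(\mu^*,\varphi^*,\sigma^*)$ is *nonresonant* if its frequencies $\omega_k^*:=\omega_k(\cdot\,;u^*)$ satisfy:

**(N1)** $\omega_k^*(t)<\omega_{k+1}^*(t)$ for all $k$ and all $t\in[0,T]$.

**(N2)** For all $j,k,l$, one has $\omega_j^*(t)+\omega_l^*(t)\ne\omega_k^*(t)$ for a.e. $t$.

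An asterisk will always mark quantities associated with $u^*$. Assume (N1) and fix $k$. For $u$ near $u^*$, the eigenfunction $e_k(\cdot\,;u)$ can be chosen in $C^1([0,T];W)$ so that it depends smoothly on $u$. The frequency $\omega_k(\cdot\,;u)\in C^1([0,T])$ is smooth in $u$ as well, and
$$D\Theta_k(u^*)v=\int_Q\frac{P'(\varphi^*)\,(e_k^*)^2}{2\omega_k^*}\,\psi_v.\tag{2.6}$$

## 3. Asymptotic expansion of the states and of the cost

Let $u^*\in\mathcal U_{\rm ad}$ be nonresonant. We introduce the operator
$$\mathcal B:=\tau^{-2}(-\Delta+F''(\varphi^*))+(\Pi^*)^2+\tau^{-1}\bigl(P'(\varphi^*)R^*-h'(\varphi^*)z-2\chi\Pi^*\bigr)$$
and the quantities
$$m_k:=(\mu^0-\mu^*(0),e_k^*(0)),\qquad\gamma_k:=\frac{(\mathcal Be_k^*,e_k^*)}{2(\omega_k^*)^2},$$
$$c_k(t):=\frac{m_k\,\omega_k^*(0)^{1/2}}{\tau\,\omega_k^*(t)^{3/2}}\exp\Bigl(-\int_0^t\gamma_k\Bigr).\tag{3.1}$$
Since $\|e_k^*\|_V\le C\omega_k^*$, the functions $\gamma_k$ are bounded uniformly in $k$. Together with (2.5), this gives $\omega_k^*|c_k|\le C|m_k|$. Consequently, the series $\sum_k s_kc_k(t)e_k^*(t)$ converges in $V$, uniformly in $t$ and in the numbers $s_k\in[-1,1]$. We fix an upper bound $K_0$ for its $L^4(\Omega)$ norm.

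**Theorem 3.1.** *Let $u^*\in\mathcal U_{\rm ad}$ be nonresonant. Let $\alpha_n=\varepsilon_n^2\to0$ with $\varepsilon_n>0$, and let $u_n\in\mathcal U_{\rm ad}$ converge to $u^*$ in $L^2(Q)$. Put $\theta_k^n(t):=\varepsilon_n^{-1}\int_0^t\omega_k(s;u_n)\,ds$. Then*
$$\frac{\varphi_{\alpha_n}(u_n)-\varphi_0(u_n)}{\varepsilon_n}-\sum_{k\ge1}c_k\sin(\theta_k^n)\,e_k^*\to0\quad\text{in }C([0,T];L^4(\Omega)).\tag{3.2}$$

*Proof.* It suffices to show that every subsequence has a further subsequence satisfying (3.2). We mostly omit the index $n$. Thus the states, as well as $\Pi,R,\omega_k,e_k$ and $A:=\mathcal A[\Pi]$, are those of $u_n$. By Section 2, the unrelaxed quantities converge to their starred counterparts in the norms given there. Put
$$w:=\mu_\alpha-\mu_0,\quad\xi:=\varepsilon\partial_t\mu_\alpha,\quad\psi:=\frac{\varphi_\alpha-\varphi_0}\varepsilon,\quad\rho:=\frac{\sigma_\alpha-\sigma_0}\varepsilon.$$
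Choose $\delta_*>0$ such that the closed $2\delta_*$-neighborhood of $\varphi^*(\overline Q)$ lies in $I$. Let $T_n\in(0,T]$ be maximal with
$$\|\psi(t)\|_4\le K_0+1,\qquad\varepsilon\|\psi(t)\|_\infty\le\delta_*\qquad\text{for }0\le t\le T_n.\tag{3.3}$$
We work on $[0,T_n]$ with $n$ large, so that $\varphi_\alpha$ and $\varphi_0$ stay in a fixed compact subinterval of $I$.

**Step 1: removal of the singular terms.** Let $\widetilde P,\widetilde h,\widetilde F$ be the means of $P',h',F''$ over the segment between $\varphi_0$ and $\varphi_\alpha$. Set
$$f_1:=\Delta\psi-\widetilde F\psi+\chi\rho,\qquad f_2:=P(\varphi_\alpha)(\rho-\chi\psi)+\widetilde P\psi(R-w),$$
$$f:=f_2-\widetilde hz\psi-\tau^{-1}f_1.$$
Subtracting the two state systems, we find
$$\varepsilon\partial_tw=\xi-\varepsilon\partial_t\mu_0,\qquad\varepsilon\partial_t\xi+Aw=\varepsilon f,\tag{3.4}$$
$$\tau\partial_t\psi=f_1+\varepsilon^{-1}w,\qquad\partial_t\rho=\Delta\rho-\chi\Delta\psi-f_2+\varepsilon^{-1}\Pi w.\tag{3.5}$$
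The function $y:=A^{-1}\xi\in L^\infty(0,T;W)\cap H^1(0,T;V)$ satisfies
$$\partial_ty=f_3-\varepsilon^{-1}w,\qquad f_3:=A^{-1}(f-y\,\partial_t\Pi).$$
Therefore $\zeta:=\psi+y/\tau$ and $\eta:=\rho+\Pi y$ solve
$$\tau\partial_t\zeta=f_1+f_3,\qquad\partial_t\eta=\Delta\rho-\chi\Delta\psi-f_2+\Pi f_3+y\,\partial_t\Pi.\tag{3.6}$$
Their initial values are $O(\varepsilon)$ in $V$, because $\xi(0)=\varepsilon\mu^1$.

**Step 2: uniform estimates.** Let $E:=\|\xi\|^2+\|w\|_V^2+\|\zeta\|_V^2+\|\eta\|_V^2$. Since $W$ is an algebra,
$$\|y\|_W+\|\Pi y\|_W\le C\|\xi\|,\qquad\|\psi\|_V+\|\rho\|_V\le C\sqrt E.$$
By (3.3), the quadratic term satisfies $\|\psi w\|\le C\|w\|_V$. As $\partial_t\Pi$ is bounded in $C([0,T];H)$, and $A^{-1}$ is bounded from $V^*$ into $V$, we obtain
$$\|f_1-\Delta\zeta\|+\|f_2\|+\|f+\tau^{-1}\Delta\zeta\|+\|f_3\|\le C\sqrt E.$$
Thus $\tau\partial_t\zeta-\Delta\zeta$ and $\partial_t\eta-\Delta\eta+\chi\Delta\zeta$ are bounded in $H$ by $C\sqrt E$. Parabolic regularity, applied first to $\zeta$ and then to $\eta$, gives
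$$\|(\zeta,\eta)(t)\|_V^2+\int_0^t\bigl(\|\partial_t(\zeta,\eta)\|^2+\|(\zeta,\eta)\|_W^2\bigr)\le C\varepsilon^2+C\int_0^tE.\tag{3.7}$$

The energy identity for (3.4) is
$$\frac12\frac d{dt}\bigl(\|\xi\|^2+\langle Aw,w\rangle\bigr)=(f,\xi)-\langle Aw,\partial_t\mu_0\rangle+\frac12\int_\Omega w^2\partial_t\Pi.$$
It is justified by projecting onto finitely many eigenfunctions of the Neumann Laplacian and passing to the limit. Its right-hand side is at most $C(E+\|\Delta\zeta\|^2+\|\partial_t\mu_0\|_V^2)$. By (3.7) and Gronwall's lemma, both $E$ and the left-hand side of (3.7) are bounded on $[0,T_n]$, uniformly in $n$.

By (3.5), $(\tau\partial_t-\Delta)(\varepsilon\psi)$ is now bounded in $L^\infty(0,T_n;H)$, and $\psi(0)=0$. The smoothing property of the heat semigroup bounds $\varepsilon\psi$ in $L^\infty(0,T_n;H^{7/4}(\Omega))$. Interpolating with $\|\varepsilon\psi\|\le C\varepsilon$, we conclude that
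$$\sup_{[0,T_n]}\varepsilon\|\psi\|_\infty\to0.\tag{3.8}$$
In particular, $P(\varphi_\alpha),\widetilde P,\widetilde h,\widetilde F$ converge uniformly to $\Pi^*,P'(\varphi^*),h'(\varphi^*),F''(\varphi^*)$.

**Step 3: slowly varying amplitudes.** For fixed $k$ and large $n$, let
$$a_k^n:=e^{i\theta_k}\bigl(\omega_k(w,e_k)+i(\xi,e_k)\bigr).$$
When we differentiate and use (3.4), the terms of order $\varepsilon^{-1}$ cancel. There remains
$$\dot a_k^n=e^{i\theta_k}\bigl[\dot\omega_k(w,e_k)+\omega_k(w,\dot e_k)-\omega_k(\partial_t\mu_0,e_k)+i(\xi,\dot e_k)+i(f,e_k)\bigr],\tag{3.9}$$
which is bounded in $L^2(0,T_n)$.

Beyond $T_n$, extend $a_k^n$ by a constant and $\zeta,\eta$ by the Neumann heat flow. Along a diagonal subsequence we have the following convergences:

- $T_n\to T_\infty$;
- $a_k^n\to a_k$ uniformly and weakly in $H^1(0,T)$, for every $k$;
- $(\zeta,\eta)\to(\bar\zeta,\bar\eta)$ weakly in $Z^2$ and strongly in $C([0,T];L^4(\Omega))^2$.

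The limits satisfy $\bar\zeta(0)=\bar\eta(0)=0$ and $a_k(0)=\omega_k^*(0)m_k$.

On $[0,T_n]$ we have
$$w=\sum_k\operatorname{Re}(a_k^ne^{-i\theta_k})\frac{e_k}{\omega_k},\quad\xi=\sum_k\operatorname{Im}(a_k^ne^{-i\theta_k})\,e_k,\quad y=\sum_k\operatorname{Im}(a_k^ne^{-i\theta_k})\frac{e_k}{\omega_k^2}.\tag{3.10}$$
We use these formulas only for a fixed number $M$ of terms, the remainder being the complementary spectral projection. By Step 2, the three remainders are bounded by $C\lambda_{M+1}[0]^{-1/2}$ in $H$, $V^*$ and $V$, respectively. Since $y$ is bounded in $L^\infty$ and the partial sums for $w$ are bounded in $V$, the error in the product $yw$ obeys the same bound in $H$. Weak limits may therefore be computed term by term.

**Step 4: averaging.** Suppose that real functions $\Phi_n\in C^1([0,T])$ satisfy $\dot\Phi_n\to\dot\Phi$ uniformly, with $\dot\Phi\ne0$ a.e. Then
$$e^{i\Phi_n/\varepsilon_n}\to0\quad\text{weakly star in }L^\infty(0,T).\tag{3.11}$$
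Indeed, $\dot\Phi_ne^{i\Phi_n/\varepsilon_n}=-i\varepsilon_n\frac d{dt}e^{i\Phi_n/\varepsilon_n}$ tends to zero in the sense of distributions. Hence the product of $\dot\Phi$ with any weak star limit point vanishes.

By (N1) and (N2), this applies to the phases $\pm\theta_k$, $\pm(\theta_j+\theta_k)$, $\theta_j-\theta_k$ with $j\ne k$, and $\pm\theta_j\pm\theta_k\pm\theta_l$. The diagonal terms in $yw$ contain only the phases $\pm2\theta_k$, because $2\operatorname{Re}(a)\operatorname{Im}(a)=\operatorname{Im}(a^2)$. Thus, for $0<T'<T_\infty$, we have weakly in $L^2(0,T';H)$
$$w\rightharpoonup0,\qquad y\rightharpoonup0,\qquad yw\rightharpoonup0,\qquad e^{i\theta_k}yw\rightharpoonup0,\tag{3.12}$$
$$e^{i\theta_k}w\rightharpoonup\frac{a_ke_k^*}{2\omega_k^*},\qquad e^{i\theta_k}\xi\rightharpoonup\frac{a_ke_k^*}{2i},\qquad e^{i\theta_k}y\rightharpoonup\frac{a_ke_k^*}{2i(\omega_k^*)^2}.\tag{3.13}$$

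By (3.12) and Step 2, $(\psi,\rho)\rightharpoonup(\bar\zeta,\bar\eta)$ in $L^2(0,T';W)^2$, and $\psi w=\zeta w-yw/\tau\rightharpoonup0$. Passing to the limit in (3.6), we see that $(\bar\zeta,\bar\eta)$ solves the linear homogeneous system (2.2)–(2.4) at $u^*$, where $v=0$ and $\nu$ is the weak limit of $f_3$. As in Step 2, the lower-order terms of this system are bounded in $H$ by $C\|(\bar\zeta,\bar\eta)\|_V$. The initial values vanish, so Gronwall's lemma gives $\bar\zeta=\bar\eta=0$ on $[0,T_\infty]$.

Next, insert $\psi=\zeta-y/\tau$ and $\rho=\eta-\Pi y$ in $f$. Using $(\Delta\zeta,e_k)=(\zeta,\Delta e_k)$, we obtain, uniformly on $[0,T']$,
$$(f,e_k)=-(y,\mathcal Be_k^*)+\tau^{-1}(P'(\varphi^*)yw,e_k^*)+o(1).$$
We can now pass to the limit in (3.9) by (3.11)–(3.13). Since $(e_k^*,\dot e_k^*)=0$, the result is
$$\dot a_k=\Bigl(\frac{\dot\omega_k^*}{2\omega_k^*}-\gamma_k\Bigr)a_k.$$
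Hence $a_k=\tau(\omega_k^*)^2c_k$ on $[0,T_\infty]$. If $T_\infty=0$, these conclusions follow from the initial values alone.

**Step 5: conclusion.** We have $\psi=\zeta-y/\tau$, the functions $\bar\zeta$ and $a_k$ are continuous, and $T_n\to T_\infty$. Therefore (3.10) yields
$$\sup_{[0,T_n]}\Bigl\|\psi-\sum_kc_k\sin(\theta_k^n)\,e_k^*\Bigr\|_4\to0.$$
By the choice of $K_0$ and by (3.8), both inequalities in (3.3) are strict for large $n$. Maximality then forces $T_n=T$, and (3.2) follows. ∎

We define
$$\beta_k:=b_2\,c_k(T)\,\bigl(\varphi^*(T)-\widehat\varphi_\Omega,\ e_k^*(T)\bigr).\tag{3.14}$$
By the Cauchy–Schwarz inequality, $\sum_k|\beta_k|<\infty$.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1,*
$$J_{\alpha_n}(u_n)=J_0(u_n)+\varepsilon_n\sum_{k\ge1}\beta_k\sin\frac{\Theta_k(u_n)}{\varepsilon_n}+o(\varepsilon_n).\tag{3.15}$$
*Moreover, there is $\delta_0>0$ such that*
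$$|J_\alpha(u)-J_0(u)|\le C\sqrt\alpha\quad\text{if }u\in\mathcal U_{\rm ad},\ \|u-u^*\|_Q\le\delta_0,\ 0<\alpha\le\delta_0.\tag{3.16}$$

*Proof.* In the notation of the previous proof,
$$\frac{J_\alpha(u_n)-J_0(u_n)}\varepsilon=b_1\int_Q(\varphi_0-\widehat\varphi_Q)\psi+b_2(\varphi_0(T)-\widehat\varphi_\Omega,\psi(T))+O(\varepsilon).$$
By (3.2) and (3.11), $\psi\rightharpoonup0$ in $L^2(Q)$, so the first term tends to zero. Evaluating (3.2) at $t=T$ gives (3.15). If (3.16), with $C=1+\sum_k|\beta_k|$, failed for every $\delta_0=1/n$, we would obtain sequences contradicting (3.15). ∎

**Remark 3.3.** If $P$ is constant, the phases do not depend on $u$, and the series in (3.15) is an additive constant. The series vanishes if $b_2=0$, or if the initial data are well prepared in the sense that $\mu^0=\mu^*(0)$. Neither of the last two conditions is assumed in [6].

## 4. Existence and accumulation of local minimizers

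In this section, $u^*$ is a nonresonant strict local minimizer of $J_0$ in $\mathcal U_{\rm ad}$. Its *free set* $\mathcal F\subset Q$ consists of the points where $\underline u<u^*<\overline u$ and, if $\kappa>0$, also $u^*\ne0$. We regard $L^2(\mathcal F)$ as a subspace of $L^2(Q)$ and assume:

**(T)** The functionals $D\Theta_k(u^*)$, $k\in\mathbb N$, are linearly independent on $L^2(\mathcal F)$.

Under this condition, finitely many phases can be adjusted at a negligible cost.

**Lemma 4.1.** *For every $M\in\mathbb N$, there are $\delta_M,C_M>0$ with the following property. Let $u\in\mathcal U_{\rm ad}$ and $\mathbf y\in\mathbb R^M$ satisfy $\|u-u^*\|_Q\le\delta_M$ and $|\mathbf y|\le\delta_M$. Then there is $\tilde u\in\mathcal U_{\rm ad}$ with*
$$\Theta_k(\tilde u)=\Theta_k(u)+\mathbf y_k\quad(k\le M),\qquad\|\tilde u-u\|_Q\le C_M|\mathbf y|.$$
*It can be chosen so that $J_0(\tilde u)-J_0(u)=o(|\mathbf y|)$ as $(u,\mathbf y)\to(u^*,0)$.*

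*Proof.* Let $\mathcal F_\delta$ be the set where $u^*$ has distance at least $2\delta$ from the thresholds and, if $\kappa>0$, from zero. The bounded functions supported in some $\mathcal F_\delta$ form a dense subspace of $L^2(\mathcal F)$. By (T), there are therefore $\delta>0$ and bounded functions $v_1,\dots,v_M$ supported in $\mathcal F_\delta$ such that $(D\Theta_k(u^*)v_l)_{k,l\le M}$ is the identity matrix. Put
$$v_l^u:=v_l\,\mathbf 1_{\{|u-u^*|\le\delta\}},\qquad u_{\mathbf s}:=u+\sum_{l\le M}\mathbf s_lv_l^u.$$
Then $v_l^u\to v_l$ in $L^2(Q)$ as $u\to u^*$. There is $s_0>0$, independent of $u$, such that for $|\mathbf s|\le s_0$ the control $u_{\mathbf s}$ is admissible and $\kappa\int_Q|u_{\mathbf s}|$ is affine in $\mathbf s$.

If $s_0$ and $\|u-u^*\|_Q$ are small enough, the Jacobian of $\mathbf s\mapsto(\Theta_k(u_{\mathbf s}))_{k\le M}$ is within $1/2$ of the identity. For $|\mathbf y|\le s_0/2$, the contraction principle then provides $\mathbf s$ with $|\mathbf s|\le2|\mathbf y|$ such that $\tilde u:=u_{\mathbf s}$ has the required phases.

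Finally, $\nabla_{\mathbf s}J_0(u_{\mathbf s})$ is continuous at $(u,\mathbf s)=(u^*,0)$, the contribution of the sparsity term being $\kappa\int_Q\operatorname{sign}(u^*)v_l^u$. It vanishes at that point by the minimality of $u^*$. This proves the last assertion. ∎

For $\delta>0$, let $\mathcal L_\delta$ be the set of strong $L^2(Q)$ limits of sequences $u_n$, where $u_n$ is a local minimizer of (CP$_{\alpha_n}$), $0<\alpha_n\to0$, and $\|u_n-u^*\|_Q<\delta$.

**Theorem 4.2.** *Let $u^*$ be a nonresonant strict local minimizer of $J_0$ satisfying (T). Suppose that at least $N\in\mathbb N$ of the numbers $\beta_k$ are nonzero, and let $\delta>0$. Then the following holds.*

*(i) There is $c_*>0$ such that, for all sufficiently small $\alpha>0$, the problem (CP$_\alpha$) has at least $c_*\alpha^{-N/2}$ local minimizers at distance less than $\delta$ from $u^*$. They minimize $J_\alpha$ on pairwise disjoint closed subsets of $\mathcal U_{\rm ad}$, on each of which the minimum is attained only at relatively interior points.*

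*(ii) The Hausdorff dimension of $\mathcal L_\delta$ in $L^2(Q)$ is at least $N$.*

*Proof.* Choose a set $\mathcal K$ of $N$ indices with $\beta_k\ne0$. Put $M_0:=\max\mathcal K$, $\Theta:=(\Theta_k)_{k\in\mathcal K}$ and $\mathbf y^*:=\Theta(u^*)$. We may decrease $\delta$, so we assume that $\delta\le\min\{\delta_0,\delta_{M_0}\}$ and that
$$B:=\{u\in\mathcal U_{\rm ad}:\|u-u^*\|_Q\le\delta\}$$
lies in the ball from Lemma 2.2, with $u^*$ the only minimizer of $J_0$ on $B$. The tracking terms are weakly continuous on $B$, the sparsity term is weakly lower semicontinuous, and $b_3>0$. Hence, for sequences in $B$,
$$u_n\rightharpoonup u\ \text{ and }\ \limsup J_0(u_n)\le J_0(u)\quad\Longrightarrow\quad u_n\to u\text{ in }L^2(Q).\tag{4.1}$$

For every $k$, choose $\vartheta_k\in\{\pm\pi/2\}$ with $\beta_k\sin\vartheta_k=-|\beta_k|$. With $\varepsilon=\sqrt\alpha$, we introduce the lattice and the cells
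$$\Lambda_\varepsilon:=\prod_{k\in\mathcal K}\varepsilon(\vartheta_k+2\pi\mathbb Z),\qquad\mathcal C(\varepsilon,\mathbf y):=\{u\in B:|\Theta(u)-\mathbf y|_\infty\le\varepsilon\},\quad\mathbf y\in\Lambda_\varepsilon.$$
For fixed $\varepsilon$, the cells are pairwise disjoint and weakly closed.

**Step 1: minimizers stay inside their cells.** Let $\varepsilon_n\to0$, and let $\mathbf y^n\in\Lambda_{\varepsilon_n}$ tend to $\mathbf y^*$. By Lemma 4.1, applied at $u^*$, the cell $\mathcal C_n:=\mathcal C(\varepsilon_n,\mathbf y^n)$ contains for large $n$ a control $\hat u_n$, with $\hat u_n\to u^*$. Let $u_n$ be any minimizer of $J_{\alpha_n}$ on $\mathcal C_n$. We claim that
$$u_n\to u^*,\qquad\varepsilon_n^{-1}|\Theta(u_n)-\mathbf y^n|\to0.\tag{4.2}$$

By (3.16), $J_0(u_n)\le J_0(\hat u_n)+C\varepsilon_n\to J_0(u^*)$. Thus every weak limit point of $u_n$ equals $u^*$, and (4.1) gives the first assertion.

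Now fix $M\ge M_0$. We apply Lemma 4.1 at $u_n$, with a shift of size $O(\varepsilon_n)$, and obtain controls $\tilde u_n\to u^*$ with
$$\Theta(\tilde u_n)=\mathbf y^n,\qquad\Theta_k(\tilde u_n)\in\varepsilon_n(\vartheta_k+2\pi\mathbb Z)\ \ (k\le M),\qquad J_0(\tilde u_n)=J_0(u_n)+o(\varepsilon_n).$$
For large $n$ we have $\tilde u_n\in\mathcal C_n$, so that $J_{\alpha_n}(u_n)\le J_{\alpha_n}(\tilde u_n)$. Expand both sides by (3.15). For $\tilde u_n$, each of the first $M$ terms of the series takes its least possible value. It follows that
$$\sum_{k\in\mathcal K}|\beta_k|\Bigl(1-\cos\frac{\Theta_k(u_n)-\mathbf y_k^n}{\varepsilon_n}\Bigr)\le2\sum_{k>M}|\beta_k|+o(1).$$
The arguments of the cosines lie in $[-1,1]$. Letting first $n\to\infty$ and then $M\to\infty$, we obtain (4.2).

**Step 2: counting.** By Step 1 and an argument by contradiction, there are $\varrho,\bar\varepsilon>0$ with the following property. If $\varepsilon\le\bar\varepsilon$, $\mathbf y\in\Lambda_\varepsilon$ and $|\mathbf y-\mathbf y^*|_\infty\le\varrho$, then $\mathcal C(\varepsilon,\mathbf y)$ is nonempty, and every minimizer $u$ of $J_\alpha$ on it satisfies
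$$\|u-u^*\|_Q<\delta/2,\qquad|\Theta(u)-\mathbf y|_\infty<\varepsilon.$$
Such a $u$ is interior to its cell, relative to $\mathcal U_{\rm ad}$. It is therefore a local minimizer of (CP$_\alpha$). There are at least $\lfloor\varrho/(\pi\varepsilon)\rfloor^N$ such lattice points, which proves (i).

**Step 3: the limits.** Fix $\mathbf y$ with $|\mathbf y-\mathbf y^*|_\infty<\varrho$, and let $\varepsilon_n\to0$. Choose $\mathbf y^n\in\Lambda_{\varepsilon_n}$ tending to $\mathbf y$, and let $u_n$ be the corresponding minimizers from Step 2. Along a subsequence, $u_n\rightharpoonup u$, where $\Theta(u)=\mathbf y$ and $\|u-u^*\|_Q\le\delta/2$.

Lemma 4.1, applied at $u$ with $M=M_0$, gives controls $\hat u_n\in\mathcal C(\varepsilon_n,\mathbf y^n)$ with $\hat u_n\to u$. Hence $J_0(u_n)\le J_0(\hat u_n)+C\varepsilon_n\to J_0(u)$, and $u_n\to u$ strongly by (4.1). The Lipschitz map $\Theta$ thus sends $\mathcal L_\delta$ onto a set containing an $N$-dimensional cube. This proves (ii). ∎

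**Remark 4.3.** The adapted cost of [6] contains the additional term $\frac12\|u-u^*\|_Q^2$. This term is smooth, convex, independent of $\alpha$, and minimal at $u^*$. Theorem 4.2 and its proof therefore apply to the adapted problems as well.

## 5. Nonconvergence of the adjoint states and of the first-order optimality conditions

From now on, $\kappa=0$ and $b_1,b_2>0$. For a control with a regular state, the system adjoint to (2.2)–(2.4) is
$$
\begin{aligned}
-\Delta p&=q-\Pi(p-r),\\
-\partial_t(\tau q+p)-\Delta q&=-\chi\Delta r-F''(\varphi_0)q+(P'(\varphi_0)R-\chi\Pi)(p-r)\\
&\quad-h'(\varphi_0)zp+b_1(\varphi_0-\widehat\varphi_Q),\\
-\partial_tr-\Delta r&=\chi q+\Pi(p-r),
\end{aligned}\tag{5.1}
$$
with homogeneous Neumann conditions, $(\tau q+p)(T)=b_2(\varphi_0(T)-\widehat\varphi_\Omega)$ and $r(T)=0$. For constant $P$, this is the limit system of [6].

Put $\hat q:=\tau q+p$. The first equation gives $p=\mathcal A[\Pi]^{-1}(\hat q/\tau+\Pi r)$. The other two then form a triangular backward parabolic system for $(\hat q,r)$, with lower-order terms that are bounded from $V^2$ into $H^2$. As in Lemma 2.2, it has a unique solution in $Z^2$, which depends continuously on $(u,d)$.

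The right-hand side of the third equation thus depends continuously on $(u,d)$ in $C([0,T];H)$. By the smoothing of the heat semigroup, $r_0(u):=r$ depends continuously on $(u,d)$ in $L^\infty(Q)$. Testing (2.2)–(2.4) by $p,q,r$ shows that $\nabla J_0(u)=r_0(u)+b_3u$.

For $\alpha>0$, the derivative of $J_\alpha$ is likewise represented by $r_\alpha(u)+b_3u$, where $r_\alpha$ is the third component of the relaxed adjoint state [5, Sects. 3 and 4]. In both cases, a local minimizer $u$ satisfies
$$\int_Q(r_\alpha(u)+b_3u)(v-u)\ge0\qquad\text{for all }v\in\mathcal U_{\rm ad}.\tag{5.2}$$

We now let the data vary. Suppose that, for some $\bar d\in\mathbb D$, a control $\bar u$ has a regular state with phase field $\bar\varphi$, and that:

**(G1)** $\nabla J_0(\bar u)=0$, and $D^2J_0(\bar u)$ is coercive on $L^2(Q)$.

**(G2)** The distance of $\bar u$ from each of the two thresholds has a positive essential infimum.

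**(G3)** $P'(\bar\varphi)$ has no zero in $\overline Q$.

By the implicit function theorem, there are a closed ball $\mathbb B\subset L^2(Q)$ around $\bar u$ and an open neighborhood $\mathcal O\subset\mathbb D$ of $\bar d$ with the following property. For $d\in\mathcal O$, the functional $J_0$ is strongly convex on $\mathbb B$ and has exactly one critical point $u^*(d)$ there. This point is interior to $\mathbb B$ and depends smoothly on $d$.

Since $u^*=-r_0(u^*)/b_3$, the control $u^*(d)$ is also continuous in $d$ with values in $L^\infty(Q)$. After shrinking $\mathcal O$, conditions (G1)–(G3) therefore hold for $u^*(d)$ and its phase field $\varphi^*(d)$, for all $d\in\mathcal O$.

**Lemma 5.1.** *Let $d\in\mathcal O$.*

*(a) At $u^*(d)$, the functions $\psi_v$, $v\in L^2(Q)$, are dense in $L^2(Q)$.*

*(b) The derivative of the map $d\mapsto(\varphi^*(d),\widehat\varphi_\Omega)$ has dense range in $C([0,T];H)\times V$. In particular, the derivative of $d\mapsto P(\varphi^*(d))$ has dense range in $C([0,T];H)$.*

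*Proof.* Since $P\ge0$, condition (G3) implies $\Pi^*>0$ on $\overline Q$. Let $\psi$ be a finite sum of products of functions in $C^\infty([0,T])$ and $C_c^\infty(\Omega)$. Put
$$G:=\tau\partial_t\psi-\Delta\psi+F''(\varphi^*)\psi\in C([0,T];W)\cap H^1(0,T;H).$$
Equations (2.2)–(2.3) are equivalent to $\rho=(G-\nu)/\chi$ and
$$-\Delta\nu+(1+\chi^{-1})\Pi^*\nu=\Pi^*(\chi^{-1}G-\chi\psi)+(P'(\varphi^*)R^*-h'(\varphi^*)z)\psi-\partial_t\psi.\tag{5.3}$$
The right-hand side lies in $H^1(0,T;H)$, so (5.3) has a unique solution $\nu\in H^1(0,T;W)$. Then $\rho\in Z$, $\rho(0)\in W$, and (2.4) defines $v\in L^2(Q)$. Hence $\psi$ is the derivative of $\varphi_0$ in the direction $(v,\psi(0),\rho(0))$. If $\psi$ vanishes near $t=0$, then so does $\rho$, and $\psi=\psi_v$. This proves (a).

Equation (5.3) also shows that $\psi_v=0$ forces $\nu=\rho=0$, and then $v=0$. So the operator $S:v\mapsto\psi_v$ on $L^2(Q)$ is injective, and its adjoint $S^\top$ has dense range. The derivative of $u^*$ with respect to $\widehat\varphi_Q$ equals $b_1D^2J_0(u^*)^{-1}S^\top$, which therefore has dense range too.

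Consequently, the derivative of $d\mapsto(u^*,\varphi^0,\sigma^0,\widehat\varphi_\Omega)$ has dense range in $L^2(Q)\times W\times W\times V$. The functions $\psi$ used above are dense in $C([0,T];H)$, so the first part of (b) follows. The second part follows from (G3). ∎

Recall that a subset of $\mathcal O$ is *residual* if it contains a countable intersection of open dense subsets. Residual sets are dense by Baire's theorem.

**Theorem 5.2.** *Let $\kappa=0$ and $b_1,b_2>0$, and assume (G1)–(G3). For every $d$ in a residual subset of $\mathcal O$ and every $\delta>0$, the following holds with $u^*=u^*(d)$.*

*(i) The number $n_\alpha\le\infty$ of local minimizers of (CP$_\alpha$) at distance less than $\delta$ from $u^*$ satisfies*
$$\lim_{\alpha\searrow0}\alpha^Nn_\alpha=\infty\qquad\text{for every }N\in\mathbb N.$$

*(ii) The set $\mathcal L_\delta\cap\mathbb B$ has infinite Hausdorff dimension.*

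*(iii) Every $u\in\mathcal L_\delta\cap\mathbb B$ other than $u^*$ violates (5.2) for $\alpha=0$. If local minimizers $u_n$ of (CP$_{\alpha_n}$), $\alpha_n\to0$, converge strongly to such a $u$, then no subsequence of $r_{\alpha_n}(u_n)$ converges to $r_0(u)$, even weakly in $L^2(Q)$.*

*Proof.* We show that (N1), (N2), (T) and the conditions $\beta_k\ne0$ hold on residual sets. Write $\Pi(t,d):=P(\varphi^*(d)(t))$. This is a $C^1$ map from $[0,T]\times\mathcal O$ into $H$, and it is continuous into $L^\infty(\Omega)$.

**Step 1: condition (N1).** For $k\ge1$ and $m\ge2$, let $\mathcal E_{k,m}$ be the set of $(t,d)$ at which $\lambda_k=\dots=\lambda_{k+m-1}$ is an eigenvalue of $\mathcal A[\Pi(t,d)]$ of multiplicity exactly $m$. Fix $(t_0,d_0)\in\mathcal E_{k,m}$ and put $g_0:=\Pi(t_0,d_0)$.

For $g$ near $g_0$, the spectral subspace of these $m$ eigenvalues has an orthonormal basis $\phi_1,\dots,\phi_m$ that depends smoothly on $g$. The map
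$$\Xi[g]:=\bigl((\mathcal A[g]\phi_1,\phi_1)-(\mathcal A[g]\phi_2,\phi_2),\ (\mathcal A[g]\phi_1,\phi_2)\bigr)\in\mathbb R^2$$
vanishes at $\Pi(t,d)$ for all nearby $(t,d)\in\mathcal E_{k,m}$. Its derivative at $g_0$ is
$$\tilde g\mapsto\Bigl(\int_\Omega\tilde g\,(\phi_1^2-\phi_2^2),\ \int_\Omega\tilde g\,\phi_1\phi_2\Bigr).$$
This map is onto. Otherwise a nontrivial combination of $\phi_1^2-\phi_2^2$ and $\phi_1\phi_2$ would vanish identically. Such a combination factors into a product of two nonzero real eigenfunctions, so one of them would vanish on an open set. This contradicts unique continuation for the Laplacian with a bounded potential.

By Lemma 5.1(b), there are $d_1,d_2\in\mathbb D$ such that the derivatives of $\Xi[\Pi(t_0,\cdot)]$ at $d_0$ in these two directions are independent. Write $d=d'+s_1d_1+s_2d_2$, with $d'$ in a closed complement of their span. By the implicit function theorem (after a $C^1$ extension in time if $t_0\in\{0,T\}$), the set $\mathcal E_{k,m}$ is locally contained in a $C^1$ graph $(s_1,s_2)=\mathbf s(t,d')$. Here $t$ ranges over a compact interval and $d'$ over a closed ball.

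The projection of this graph to $\mathbb D$ is closed. It is nowhere dense, because it meets each plane $d'=\text{const}$ in at most one $C^1$ curve. Since $\mathbb D$ is separable, countably many such graphs cover all of the sets $\mathcal E_{k,m}$. Hence (N1) holds on a residual set. In particular, the open set $\mathcal O_M\subset\mathcal O$ on which $\lambda_1,\dots,\lambda_M$ are simple for all $t$ is dense.

**Step 2: condition (N2).** Fix $j,k,l\le M$ and $n\in\mathbb N$. On $[0,T]\times\mathcal O_M$, put $\Phi:=\omega_j^*+\omega_l^*-\omega_k^*$. The set of $d\in\mathcal O_M$ for which the zero set of $\Phi(\cdot,d)$ has measure less than $1/n$ is open. We show that it is dense.

Fix $d\in\mathcal O_M$. At a zero of $\Phi(\cdot,d)$ we have $\omega_k^*>\omega_l^*$. There, the derivative of $\Phi$ with respect to the potential, in the constant direction $1$, is
$$\frac12\Bigl(\frac1{\omega_j^*}+\frac1{\omega_l^*}-\frac1{\omega_k^*}\Bigr)\ge\frac1{2\omega_j^*}.$$
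By Lemma 5.1(b) and compactness, there are therefore $d_1\in\mathbb D$ and $s_0>0$ such that $\partial_s\Phi(t,d+sd_1)>0$ at every zero $(t,s)$ with $|s|\le s_0$. Each $t$ is then a zero for at most one such $s$. By Fubini's theorem, the zero set of $\Phi(\cdot,d+sd_1)$ is a null set for a.e. $s\in[-s_0,s_0]$. This proves density, so (N2) holds on a residual set.

**Step 3: condition (T).** Fix distinct times $t_1,\dots,t_M\in[0,T]$ and $d\in\mathcal O_M$. The function
$$\mathcal D(g_1,\dots,g_M):=\det\bigl(\lambda_k[g_l]^{-1/2}\bigr)_{k,l\le M}$$
is analytic near $\mathbf g(d):=(\Pi(t_l,d))_{l\le M}\in H^M$.

It does not vanish identically near this point. Indeed, adding a constant $s$ to $g_l$ turns the $l$-th column into $((\lambda_k[g_l]+s)^{-1/2})_k$. Since the eigenvalues are distinct, these $M$ functions of $s$ are linearly independent on every interval around zero. The columns obtained for small $s$ thus span $\mathbb R^M$, and we can choose arbitrarily small shifts successively so that the $M$ columns become independent.

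Consider the first nonzero term in the Taylor expansion of $\mathcal D$ at $\mathbf g(d)$. By Lemma 5.1(b), the range of $D\mathbf g(d)$ is dense in $H^M$, so this term does not vanish identically on it. Hence $\mathcal D\circ\mathbf g$ does not vanish on any neighborhood of $d$. The set $\{\mathcal D\circ\mathbf g\ne0\}$ is therefore open and dense in $\mathcal O_M$.

Let $d$ belong to this set, and suppose that $\sum_{k\le M}s_kD\Theta_k(u^*)=0$. By (2.6), Lemma 5.1(a) and (G3),
$$\sum_{k\le M}s_k\frac{(e_k^*)^2}{\omega_k^*}=0\quad\text{in }\overline Q.$$
Integrating over $\Omega$ at the times $t_l$, we get $\sum_ks_k/\omega_k^*(t_l)=0$ for every $l$. Hence all $s_k$ vanish. Thus (T) holds on a residual set, where $\mathcal F=Q$ up to a null set by (G2).

**Step 4: the amplitudes.** By (3.1) and (3.14), $\beta_k\ne0$ if and only if both $m_k$ and $(\varphi^*(T)-\widehat\varphi_\Omega,e_k^*(T))$ are nonzero. With a local choice of the sign of $e_k^*$, these are smooth functions on $\mathcal O_k$.

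Both have nonzero differentials. For the first, vary $\mu^0$, which does not enter (CP$_0$). For the second, Lemma 5.1(b) provides directions in which the variation of $(\varphi^*,\widehat\varphi_\Omega)$ is arbitrarily close to $(0,e_k^*(T))$, and the derivative in these directions is close to $-1$. Both zero sets are therefore closed and nowhere dense in $\mathcal O_k$.

**Step 5: conclusion.** On a residual set, Theorem 4.2 now applies for every $N$. Taking $\delta$ so small that $\mathcal L_\delta\subset\mathbb B$, we obtain (i) and (ii), and these then hold for larger $\delta$ as well.

If $u\in\mathbb B\setminus\{u^*\}$, strong convexity gives $DJ_0(u)(u^*-u)<0$. So (5.2) fails for $\alpha=0$ and $v=u^*$. Finally, let $u_n\to u$ be as in (iii). If a subsequence of $r_{\alpha_n}(u_n)$ converged weakly to $r_0(u)$, we could pass to the limit in (5.2), which would be a contradiction. ∎

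It remains to show that (G1)–(G3) can be met for every nonconstant $P$.

**Corollary 5.3.** *Let $\Omega,T,\tau,\chi,F,P,h$ be as in (A1)–(A4), and suppose that $P$ is not constant on $I$. Let $z=0$, $\kappa=0$ and $b_1,b_2,b_3>0$. Let $\mathcal U_{\rm ad}=\{u:|u|\le L\}$, with $L>0$ sufficiently small. Then there is a nonempty open set $\mathcal O\subset\mathbb D$ with the following properties.*

*(i) For all $d\in\mathcal O$, every admissible control has a regular state, and $J_0$ is strongly convex on $\mathcal U_{\rm ad}$. In particular, (5.2) has exactly one solution $u^*$ for $\alpha=0$.*

*(ii) For $d$ in a residual subset of $\mathcal O$, the number of local minimizers of (CP$_\alpha$) grows faster than every power of $1/\alpha$. Their strong limits form a set of infinite Hausdorff dimension. Along any such sequence with a limit $u\ne u^*$, the adjoint components $r_\alpha$ do not converge weakly to $r_0(u)$.*

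*Proof.* Choose a number $\bar\varphi\in I$ with $P'(\bar\varphi)\ne0$, and put
$$\bar\sigma:=\frac{F'(\bar\varphi)-\chi(1-\bar\varphi)}{1+\chi},\qquad\bar\mu:=\bar\sigma+\chi(1-\bar\varphi),\qquad\bar d:=(\bar\mu,0,\bar\varphi,\bar\sigma,\bar\varphi,\bar\varphi).$$
For these data, the constants $(\bar\mu,\bar\varphi,\bar\sigma)$ form the regular state of the zero control. Both tracking residuals vanish, so that
$$\nabla J_0(0)=0,\qquad D^2J_0(0)[v,v]=b_1\|\psi_v\|_Q^2+b_2\|\psi_v(T)\|^2+b_3\|v\|_Q^2.$$
Thus (G1)–(G3) hold for every $L>0$. The ball $\mathbb B$ does not depend on the thresholds, so $\mathcal U_{\rm ad}\subset\mathbb B$ for small $L$. The assertions now follow from the construction of $\mathcal O$ and from Theorem 5.2. ∎

**Remark 5.4.** If $P$ is a positive constant, then [6, Thm. 4.2 and Rem. 4.3] give $r_{\alpha_n}(u_n)\to r_0(u)$ in $C([0,T];H)$ whenever $\alpha_n\searrow0$ and admissible controls $u_n$ converge weakly star to $u$. By Corollary 5.3, this statement is false for every smooth $P$ that is not constant on $I$. It remains false if one restricts it to strongly convergent sequences of local minimizers, assumes that the limit problem is strongly convex, and asks only for weak convergence of $r_\alpha$.
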